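# Square-Root Scaling in the Number of Objects: Tight Q-Value Bounds for Object-Oriented POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that reasons about many objects makes a sampling error on each of them. The Q-value bound of Wandzel, Kim, Tellex and Oh for object-oriented POMDPs controls these errors one object-factor at a time, so its guarantee degrades at least linearly in the number $m$ of factors. In this paper, we show that the errors largely cancel, even for a policy tree chosen after seeing the samples. We first prove, for the same estimator and uniformly over all policy trees, a bound that grows as $\sqrt{m\min\{m,H\log|A|\}}$, where $H$ is the effective horizon and $A$ is the action set. A lower bound matches it up to a universal constant. We then obtain square-root scaling for optimal Q-values and for planning from samples alone, without the exact continuation values that the original estimator uses. The planning regret is within a factor $O(H)$ of minimax optimal, and within a constant factor for large samples. In contrast, evaluating every policy tree from samples alone forces an error that grows as $m^{3/2}$.

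## Introduction

A robot that searches a building or drives through a crowd must track many objects while choosing only one action at a time. Object-oriented partially observable Markov decision processes (OO-POMDPs) model such tasks by splitting the state, the observation and the reward among object-factors [Wandzel *et al.*, 2019]. When the model is available only through samples, a basic question is how the error of the planner grows with the number $m$ of factors.

Theorem 1 of [Wandzel *et al.*, n.d.] addresses this question with Rademacher complexity. It bounds the Q-value estimation error of each factor, uniformly over policy trees, and so avoids the exponential size of the joint belief. Adding up the $m$ bounds, however, treats a single policy as able to exploit the sampling error of every factor at once.

In this paper, we show that a policy usually cannot do so. It affects the factors only through its actions, and $t$ actions carry at most $t\log|A|$ nats however many objects are observed. This limits overfitting even though the number of policy trees is doubly exponential in $m$.

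We first use this observation to improve the Q-value bound from linear to square-root growth in $m$. We next give a planner with the same growth that uses nothing but samples. We finally prove lower bounds for both problems. All results concern sample efficiency, and we make no claim about running time.

## Related Work

Uniform value estimates over a class of POMDP policies go back to [Kearns *et al.*, 1999], and the bounds of [Somani *et al.*, 2013] depend on the size of the policy tree. For unrestricted trees over joint observations, these complexity measures are exponential in $m$. Particle-belief guarantees [Lim *et al.*, 2023] depend on a Rényi divergence term that can also grow exponentially over independent sensors. With latent states revealed during training, [Lee *et al.*, 2023] obtain bounds polynomial in the sizes of the joint state and observation spaces.

For fully observed factored MDPs, [Lu *et al.*, 2024] reduce the number of joint simulator calls to as little as the order of the largest component. When each factor pays a reward in $[0,1]$ and other parameters are fixed, this corresponds to error $\tilde O(m/\sqrt n)$ with $n$ samples per local state and action. Their model allows interacting factors, which ours does not. The analysis of weakly coupled MDPs in [Wu *et al.*, 2026] starts from an $\ell_1$ guarantee for every component. For independent factors we obtain error $O(\sqrt{m/n})$, under partial observability.

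On product distributions, [Guo *et al.*, 2021] show that general learning problems need a sample size linear in the dimension. Our $m^{3/2}$ rate is a sequential counterpart of their result. For welfare maximization by posted prices, [Jin *et al.*, 2024] remove the dependence on dimension. In our setting, the samples needed per object *decrease* with $m$. Mean-field control exploits a related averaging effect when the model is known [Gast and Gaujal, 2011].

Several of our tools have earlier sources. Bounding selection bias by the information in the selection follows [Russo and Zou, 2016], and we combine it with a self-normalized inequality in the style of [Delyon, 2009]. The observation filter in Appendix B is a maximal causal coupling, as studied by [Beiglböck and Zona, 2025]; see also [Maurer and Pietrzak, 2004]. Sequential subadditivity of the Hellinger distance is due to [Jayram, 2009]. Our rollout correction follows the doubly robust idea [Dudík *et al.*, 2011].

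## Preliminaries

Logarithms are natural, and $\lesssim$ and $\gtrsim$ hide universal constants. The action set satisfies $2\le|A|<\infty$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

### Rademacher complexity

For a function class $\mathcal F$ and a training set $T=(x_1,\dots,x_n)$, let

$$\widehat{\mathfrak R}(\mathcal F,T)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{j=1}^n\sigma_jf(x_j),$$

where the $\sigma_j$ are independent uniform signs. By symmetrization, the expected largest deviation of a sample mean from its expectation, in either fixed direction, is at most $2\mathbb E\widehat{\mathfrak R}$ [Bartlett and Mendelson, 2002].

### Online POMDP Planning

A policy tree $\pi$ chooses each action from all earlier actions and observations. We allow randomization, which only averages the values of deterministic trees. With reward $R_t$ at step $t$, the value of $\pi$ from the current belief $b$ is $J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tR_t$. Forcing the first action to be $a$ gives $Q_\pi(b,a)$. We write

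$$Q^*(b,a)=\sup_\pi Q_\pi(b,a),\qquad \mathrm{Reg}(\pi)=\max_aQ^*(b,a)-J(\pi).$$

## Factored OO-POMDP

### Factored OO-POMDP Model

Factor $i\in\{1,\dots,m\}$ has a finite state set $S_i$, a finite observation set $\Omega_i$, and a known initial belief $b_i$, with $b=\prod_ib_i$. At step $t$ every factor receives the same action $a_t$. It then draws, independently of the other factors,

$$(r_{i,t},o_{i,t+1},c_{i,t+1})\sim p_i(\cdot\mid c_{i,t},a_t),\qquad r_{i,t}\in[0,1].$$

The reward is $R_t=\sum_ir_{i,t}$, and the policy sees the observations of all factors. Our bounds use two quantities:

$$D=\sum_{i=1}^m|S_i||\Omega_i|,\qquad \kappa=\min\{m,\;H\log|A|\}.$$

For each $i$, $c\in S_i$ and $a\in A$, we have an independent training set $T_{i,c,a}$ of $n$ independent draws from $p_i(\cdot\mid c,a)$. For a first action $a$, define

$$f_{\pi,i}(r,o,c')=r+\mathbb E_\pi\Big[\sum_{t\ge1}\gamma^tr_{i,t}\,\Big|\,o_{i,1}=o,\ c_{i,1}=c'\Big]\in[0,H],$$

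and let $\mathcal F_{i,a}$ be the class of these functions as $\pi$ varies. The estimator of [Wandzel *et al.*, n.d.] is

$$\widehat Q_\pi(b,a)=\sum_{i}\sum_{c\in S_i}\frac{b_i(c)}n\sum_{x\in T_{i,c,a}}f_{\pi,i}(x).\tag{1}$$

That paper assumes that the continuation value of a factor does not depend on the other factors. Our $f_{\pi,i}$ agrees with theirs in that case, and it makes (1) unbiased for every joint policy tree.

### A Planner That Uses Only Samples

Estimator (1) contains exact continuation values. The following planner does not need them. Replace each sampled reward by a coin with that mean, which changes no value. Split each training set into two halves of size $n_1=\lfloor n/2\rfloor$.

**Tracking.** The first halves give empirical kernels $\hat p_i$. A history after $s$ steps consists of an action word $u$ of length $s$ and observation strings $y=(y_1,\dots,y_m)$. Update each $b_i$ by Bayes' rule under $\hat p_i$, using a fixed default if $y_i$ has probability zero. Let $\widehat M_{u,y}$ be the model with these beliefs and the kernels $\hat p_i$. For a word $w$ of future actions, let $\hat g_i(u,y_i,w)$ be the expected reward of factor $i$ at the last step of $w$ in this model.

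**Correction.** Call the length $\ell=|u|+|w|$ *short* if $\ell\le n_1$ and $\ell\log|A|\le m$. For short $\ell$, simulate each factor $N=\lfloor n_1/\ell\rfloor$ times from $b_i$ under the fixed word $uw$. The $k$th step of rollout $j$ reads entry $(j-1)\ell+k$ in the second half of the training set for its current state and action. For a fixed word, these rollouts are independent and have the true law. Set

$$\beta(u,w)=\frac1N\sum_{j=1}^N\sum_{i=1}^m\big[r_i^{(j)}-\hat g_i(u,y_i^{(j)},w)\big],$$

where $r_i^{(j)}$ is the last reward of the rollout and $y_i^{(j)}$ lists its first $s$ observations. For other lengths, set $\beta=0$.

**Search.** Let $\widetilde Q(u,y,a)$ be the maximum of

$$\mathbb E_\pi\sum_{t\ge0}\gamma^t\big[R_t+\beta(u,a_0\cdots a_t)\big]\tag{2}$$

in $\widehat M_{u,y}$, over policies that begin with $a$. At the empty history we write $\widetilde Q(b,a)$. The online policy $\pi_{\rm on}$ maximizes $\widetilde Q(u,y,\cdot)$ in every planning cycle. The policy $\pi_{\rm root}$ maximizes (2) once, at the empty history.

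## Theoretical Analysis

This section has three parts. The first bounds the error of estimator (1), the second analyzes the planner, and the third gives lower bounds. Throughout, $\delta\in(0,1)$.

### Q-Value Estimation Error Bound

With $K=\sum_i|S_i|$, the argument of [Wandzel *et al.*, n.d.] bounds the error of (1) by

$$2m\max_{i,c,a}\widehat{\mathfrak R}(\mathcal F_{i,a},T_{i,c,a})+3mH\sqrt{\frac1{2n}\log\frac{4|A|K}\delta}.\tag{3}$$

Their statement displays the bound for a single factor. The multiplier $m$ comes from the sum over factors in their Equation 8.

**Theorem 1.** *For every factored model and every $n\ge1$, with probability at least $1-\delta$, for all $a\in A$:*

$$\sup_\pi\big|Q_\pi(b,a)-\widehat Q_\pi(b,a)\big|\le\min\Big\{2\overline{\mathfrak R}_a,\ 4H\sqrt{\frac{\kappa D}n}\Big\}+3H\sqrt{\frac m{2n}\log\frac{3|A|}\delta},$$

*where $\overline{\mathfrak R}_a=\sum_i\sum_cb_i(c)\,\widehat{\mathfrak R}(\mathcal F_{i,a},T_{i,c,a})$.*

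The proof is in Appendix A. This bound is never larger than (3).

The first term measures overfitting by the policy. If every factor has $|S_i||\Omega_i|=d$, it is at most $4H\sqrt{m\kappa d/n}$. It grows linearly only until $m$ reaches $H\log|A|$, and as $\sqrt m$ afterwards. Giving each object a bounded number of its own actions costs just a factor of order $\sqrt{\log m}$.

The second term is the price of confidence. It saves a factor $\sqrt m$ over (3), and the belief size $K$ no longer appears.

### Bounds from Samples Alone

**Theorem 2.** *Let $n\ge6H\log(2m)$, and put*

$$\varepsilon=H^{3/2}\sqrt{\frac{\kappa D+m\log(|A|/\delta)}n},\qquad\rho=\frac{D+\log(|A|/\delta)}n.$$

*With probability at least $1-\delta$, all of the following hold.*

- *(a) $\max_a|\widetilde Q(b,a)-Q^*(b,a)|\lesssim\varepsilon$.*
- *(b) $\mathrm{Reg}(\pi_{\rm on})\lesssim H\varepsilon$.*
- *(c) If $H\rho\le m^{-5}$, then $\mathrm{Reg}(\pi_{\rm root})\lesssim\varepsilon$.*
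- *(d) The uncorrected empirical model estimates every $Q_\pi(b,a)$ with error $\lesssim mH^{3/2}\sqrt\rho$.*

The proof is in Appendix B. By (b), regret $\xi$ per factor is reached with

$$n=O\Big(\frac{H^5\,(Hd\log|A|+\log(1/\delta))}{m\,\xi^2}+H\log(2m)\Big).$$

Adding objects therefore lowers the number of samples needed for each one, down to a logarithmic floor.

### Lower Bounds

**Theorem 3.** *Let $\gamma\ge1/2$. Consider models with $|S_i|=S$ and $|\Omega_i|=O$ for all $i$, where $O\ge3$ and $34\le S\le O^H$. Let $n\ge HSO$. For every $m$ and $A$:*

- *(a) For some model and action, $\mathbb E\sup_\pi|Q_\pi(b,a)-\widehat Q_\pi(b,a)|\gtrsim H\sqrt{\kappa D/n}$.*
- *(b) Every rule that maps the training sets to a policy has expected regret $\gtrsim H^{3/2}\sqrt{\kappa D/n}$ on some model.*
- *(c) Every rule that maps the training sets to estimates of all $Q_\pi(b,a)$ has expected largest error $\gtrsim mH\min\{1,\sqrt{HD/n}\}$ on some model.*

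The proof is in Appendix C. The table gives the resulting worst-case rates under the hypotheses of the theorems, for fixed $\delta$ and $\log|A|\le D$.

| Task | Rate | Upper and lower bounds agree |
|---|---|---|
| All policy trees, estimator (1) | $H\sqrt{\kappa D/n}$ | up to a constant |
| Planning from samples | $H^{3/2}\sqrt{\kappa D/n}$ | up to $O(H)$, and up to a constant if $H\rho\le m^{-5}$ |
| All policy trees from samples | $mH\min\{1,\sqrt{HD/n}\}$ | up to a constant |

The last row shows that Theorem 2(a) cannot be extended to all policy trees. With many objects, a planner can be nearly optimal at sample sizes where no estimator evaluates all trees to better than a constant fraction of their range.

## Conclusion

We determined the worst-case error of the factored Q-value estimator of [Wandzel *et al.*, n.d.] up to a constant. Once the objects outnumber the nats in a horizon of actions, the error grows only as the square root of their number. The same growth is achievable, and necessary, for planning from samples.

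Two statistical questions remain open. A factor $H$ separates our planning bounds when $H\rho>m^{-5}$, and we have not shown that Theorem 2(a) is optimal for estimating $Q^*$ alone. It would also be useful to attain these rates with a tree search of practical cost.

## Appendix

### A. Proof of Theorem 1

Fix $t$. Write $w=(a_0,\dots,a_t)$ and $y_i=(o_{i,1},\dots,o_{i,t})$, and let $\omega_i$ be the full path of factor $i$ through step $t$. The subscript $w$ denotes the *open-loop* law, in which $w$ is played regardless of observations. The factors are independent under this law. The chain rule gives

$$\mathbb P_\pi(w,\omega_1,\dots,\omega_m)=\pi(w\mid y)\prod_i\mathbb P_w(\omega_i),\tag{4}$$

where $\pi(w\mid y)\in[0,1]$ is the probability that $\pi$ plays $w$ when shown $y$. In particular, given $(w,y)$, factor $i$ has its open-loop conditional law given $y_i$.

**Lemma 1.** *Suppose $\pi$ plays words in a set $\mathcal W$. Let $x_i=x_i(w,y_i)$ be real functions with $\mathbb E\sum_ix_i^2\le v$, both under $\pi$ and under each open-loop $w\in\mathcal W$. Put $\bar x(w)=\mathbb E_w\sum_ix_i$. Then*

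$$\mathbb E_\pi\Big|\sum_ix_i\Big|\le\sqrt{mv},\qquad\mathbb E_\pi\Big|\sum_ix_i-\bar x(w)\Big|\le2\sqrt{v\log(2|\mathcal W|)}.$$

*Proof.* The first bound is Cauchy–Schwarz.

For the second, we use $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. Indeed, the logarithm of the right side divided by the left vanishes at $0$. Its derivative $x(1+x/2+x^2/2)/(1+x+x^2/2)$ has the sign of $x$.

Put $X=\sum_ix_i-\bar x(w)$ and $Y=\sum_ix_i^2$. By independence, $\mathbb E_we^{\lambda X-\lambda^2Y/2}\le e^{\lambda^2v/2}$ for all real $\lambda$. By (4), $\mathbb E_\pi F\le\sum_{w\in\mathcal W}\mathbb E_wF$ for every $F\ge0$. Hence, for $\lambda>0$,

$$\mathbb E_\pi e^{\lambda|X|-\lambda^2Y/2}\le2|\mathcal W|e^{\lambda^2v/2}.$$

Jensen's inequality gives $\lambda\mathbb E_\pi|X|\le\log(2|\mathcal W|)+\lambda^2v$. Optimizing $\lambda$ finishes the proof. ∎

Fix the first action $a$, and let $\Phi_\pm=\sup_\pi\pm(\widehat Q_\pi-Q_\pi)$. Let $q_i(o,c')=\sum_cb_i(c)p_i(o,c'\mid c,a)$, and let $\hat q_i$ be its empirical version. Let $W_i$ be the ratio $\hat q_i/q_i$ evaluated at $(o_{i,1},c_{i,1})$. With the training sets held fixed,

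$$\widehat Q_\pi-Q_\pi=\Gamma+\sum_{t\ge1}\gamma^t\,\mathbb E_\pi\sum_i(W_i-1)r_{i,t}.\tag{5}$$

Here $\Gamma$ is the error in the immediate reward. It does not depend on $\pi$ and has mean zero over the training sets.

At depth $t\ge1$, take $x_i=\mathbb E_w[(W_i-1)r_{i,t}\mid y_i]$. By (4), the expectation in (5) equals $\mathbb E_\pi\sum_ix_i$. By Jensen's inequality, every policy that begins with $a$ satisfies

$$\mathbb E_\pi\sum_ix_i^2\le v:=\sum_i\sum_{q_i(o,c')>0}\frac{(\hat q_i(o,c')-q_i(o,c'))^2}{q_i(o,c')}.$$

Since $\operatorname{Var}\hat q_i(o,c')\le q_i(o,c')/n$, we have $\mathbb Ev\le D/n$.

For each of the $|A|^t$ words that begin with $a$, $\bar x(w)$ is a sum of independent centered terms, one per sample, with ranges at most $b_i(c)/n$. The squared ranges sum to at most $m/n$. Hoeffding's lemma and the maximal inequality give

$$\mathbb E\max_w|\bar x(w)|\le\sqrt{\frac{m\log(2|A|^t)}{2n}}.$$

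Apply Lemma 1, using $m\le D$ and $\log(2|A|^t)\le2t\log|A|$:

$$\mathbb E\sup_\pi\Big|\mathbb E_\pi\sum_ix_i\Big|\le\min\big\{\sqrt m,\ 4\sqrt{t\log|A|}\big\}\sqrt{D/n}.$$

Since $\sum_t\gamma^t=H$ and $\sum_t\gamma^t\sqrt t\le H^{3/2}$, we get $\mathbb E\Phi_\pm\le4H\sqrt{\kappa D/n}$. Symmetrizing each training set also gives $\mathbb E\Phi_\pm\le2\mathbb E\overline{\mathfrak R}_a$.

Changing one sample in $T_{i,c,a}$ changes each of $\Phi_+$, $\Phi_-$ and $\overline{\mathfrak R}_a$ by at most $Hb_i(c)/n$. Put $z=H\sqrt{m\log(3|A|/\delta)/(2n)}$. By McDiarmid's inequality, each of

$$\Phi_+\le\mathbb E\Phi_++z,\qquad\Phi_-\le\mathbb E\Phi_-+z,\qquad\mathbb E\overline{\mathfrak R}_a\le\overline{\mathfrak R}_a+z$$

fails with probability at most $\delta/(3|A|)$. A union bound over these events and over $a$ proves the theorem. ∎

### B. Proof of Theorem 2

Rewards are binary in this appendix. Let $h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ be the squared Hellinger distance. We use four standard facts:

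- Total variation distance is at most $h$.
- $h^2\le\mathrm{KL}$.
- Taking marginals does not increase $h$.
- $h^2$ is subadditive over products.

The following lemma is proved in Appendix D.

**Lemma 2.** *Let $P,P'$ be laws of a finite-valued sequence of length $N$. Let $Z_k$ be the likelihood ratio $P'/P$ of the first $k$ terms, with $Z_0=1$. Let $\eta_k$ be the squared Hellinger distance between the conditional laws of the next term, using any version where undefined. With $h=h(P,P')$ and expectations under $P$:*

1. *$h^2=\sum_k\mathbb E[\sqrt{Z_k}\,\eta_k]$.*
2. *$h^2\le10\sum_k\mathbb E\eta_k$.*
3. *$\mathbb E\eta_k\le8h^2$ for each $k$.*
4. *$\|1-Z_N/\max_kZ_k\|_2\le8h$.*

For two factored models $M,M'$ on the same sets, define

$$\eta=\max_a\sum_i\max_ch^2\big(p_i(\cdot|c,a),p_i'(\cdot|c,a)\big),\qquad\Delta_t=\sum_ih^2(b_i,b_i')+(t+1)\eta.$$

Fix a policy and consider the law of the whole run through step $t$. Let $h_{\rm all}$ be the distance between these laws in $M$ and $M'$. Let $h_i$ be the distance when only factor $i$ of $M$ is replaced by that of $M'$. The policy's choices have the same conditional law in each model, so Lemma 2(2) gives

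$$h_{\rm all}^2\le10\Delta_t,\qquad\sum_ih_i^2\le10\Delta_t.\tag{6}$$

**Transferring a policy between models.** The next lemma remains useful when the joint laws of the two models are almost disjoint. Let $\mu(w)$ and $\mu'(w)$ be the open-loop means of $R_t$ in $M$ and $M'$.

**Lemma 3.** *For each $\pi$ there is a policy $\pi'$ whose action sequence in $M'$ has the same law as that of $\pi$ in $M$, and such that for every $t$,*

$$|\mathbb E'_{\pi'}R_t-\mathbb E_\pi R_t|\lesssim\sqrt{m\Delta_t},$$

$$\big|\mathbb E'_{\pi'}[R_t-\mu'(w)]-\mathbb E_\pi[R_t-\mu(w)]\big|\lesssim\sqrt{(t+1)\Delta_t\log|A|}.$$

*Proof.* The policy $\pi'$ passes each factor's observations through a separate randomized filter and feeds the outputs to $\pi$.

Consider one factor and suppress the actions from the notation. Let $P(y)$ and $P'(y)$ be the open-loop probabilities of the string $y$ in the two models. Where $P(y)>0$, put $Z(y)=P'(y)/P(y)$, and let $Z^*(y)\ge1$ be the maximum of $Z$ over all prefixes of $y$. Put $\nu(y)=P'(y)/Z^*(y)$, with $\nu(y)=0$ if $P(y)=0$. Then $\nu\le P$.

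The filter starts in *copy mode*. Suppose it has output $y$ so far and now receives $o$.

- In copy mode, it outputs $o$ with probability $Z^*(y)/Z^*(yo)$, taken to be zero if $P(yo)=0$.
- If it does not copy, it leaves copy mode permanently. From this step on, it outputs a symbol $\tilde o$ with probability proportional to $P(y\tilde o)-\nu(y\tilde o)$, or an arbitrary symbol if all these weights vanish.

We claim that, open-loop in $M'$, the output is $y$ with probability $P(y)$, and is $y$ with the filter still copying with probability $\nu(y)$. Assume this for $y$. The probability of copying all of $yo$ telescopes to $\nu(yo)$. The remaining mass at $y$ is

$$P(y)-\sum_o\nu(yo)=\sum_o[P(yo)-\nu(yo)],$$

and the second rule assigns exactly $P(yo)-\nu(yo)$ of it to $yo$. The claim follows by induction.

Formula (4) also applies to the filtered factors. Hence the actions and outputs under $\pi'$ in $M'$ have the law of $(w,y)$ under $\pi$ in $M$.

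Let $g_i$, $g_i'$ and $g_i''$ be the open-loop conditional means of $r_{i,t}$ given the string $y_i$, in $M$, in $M'$ and in the filtered $M'$ respectively. Given its output, filter $i$ is still copying with probability $\phi_i=Z(y_i)/Z^*(y_i)$. In that case the mean reward is $g_i'$, because the filter uses only observations and independent coins. Thus $x_i=g_i''-g_i$ satisfies

$$|x_i|\le\phi_i|g_i'-g_i|+(1-\phi_i).$$

Apply Lemma 2 to the actions and joint observations, comparing $M$ with the model in which only factor $i$ is replaced. By (4), the likelihood ratios are the values of $Z$ on the prefixes of $y_i$. Part 4 gives $\|1-\phi_i\|_2\le8h_i$. Now append $r_{i,t}$ to the sequence. Since $\phi_i^2\le\min\{1,Z(y_i)\}\le\sqrt{Z(y_i)}$, part 1 gives $\|\phi_i(g_i'-g_i)\|_2\le h_i$.

By (6), $\mathbb E\sum_ix_i^2\le810\Delta_t$ under every policy in $M$. Moreover,

$$\mathbb E_\pi\sum_ix_i=\mathbb E'_{\pi'}R_t-\mathbb E_\pi R_t,\qquad\bar x(w)=\mu'(w)-\mu(w).$$

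Both bounds now follow from Lemma 1. ∎

Let $F_t$ be the event that some filter has left copy mode by time $t$. The proof also shows that

$$\mathbb P'_{\pi'}(F_t)\le\sum_i8h_i\lesssim\sqrt{m\Delta_t}.\tag{7}$$

**The good event.** From now on, $\eta$ compares the true and empirical kernels. Theorem I.3 of [Agrawal, 2020] states that the empirical law $\hat p$ of $n_1$ independent draws from a law $p$ on $k$ points satisfies

$$\mathbb Ee^{\lambda\,\mathrm{KL}(\hat p\|p)}\le(1-\lambda/n_1)^{-(k-1)}\qquad(0\le\lambda<n_1).$$

Take $\lambda=n_1/2$, bound maxima by sums, and use independence across factors:

$$\mathbb Ee^{n_1\eta/2}\le|A|\prod_i|S_i|4^{|S_i||\Omega_i|}\le|A|8^D.$$

So $\eta\lesssim\rho$ with probability at least $1-\delta/2$.

Let $\bar\beta$ be the conditional mean of $\beta$ given the first halves. There are at most $\ell|A|^\ell$ pairs $(u,w)$ of total length $\ell$. Apply Hoeffding's inequality to each, with failure probability $\delta2^{-\ell-1}/(\ell|A|^\ell)$. With probability at least $1-\delta/2$, for all short lengths,

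$$|\beta-\bar\beta|\lesssim\sqrt{m\ell\,(\ell\log|A|+\log(1/\delta))/n}.$$

Fix data for which both events hold, and put $e_\ell=(1+\ell/H)\varepsilon/H$. We have $\min\{m,\ell\log|A|\}\le(1+\ell/H)\kappa$ and $\kappa\le m\le D$. Therefore

$$\sqrt{\min\{m,\ell\log|A|\}\,\ell\eta}\lesssim e_\ell,\qquad|\beta-\bar\beta|\lesssim e_\ell.\tag{8}$$

**The error in one planning cycle.** Let $(u,y)$ be the history after $s$ steps of any policy in the true model. By (4), the true posterior is a product, so it defines a factored model $M_{u,y}$. Write $Q^*(u,y,a)$ for its optimal Q-values.

Let $\Delta_t$ now compare $M_{u,y}$ with $\widehat M_{u,y}$, and put $\ell=s+t+1$. Apply Lemma 2(3) to the two-term sequence consisting of the history and $c_{i,s}$, replacing only factor $i$ by its empirical version. Together with (6), this bounds the expected belief term of $\Delta_t$ by $80s\eta$. Hence

$$\mathbb E\Delta_t\le80\ell\eta.\tag{9}$$

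Let $\mu$ and $\hat\mu$ be the open-loop means in these two models. Apply Lemma 3 in both directions. It preserves the law of the actions, and so preserves the first action and the expectations of $\beta$, $\mu$ and $\hat\mu$. This gives

$$\max_a|\widetilde Q(u,y,a)-Q^*(u,y,a)|\lesssim\sum_t\gamma^tE_t,$$

where

$$E_t=\begin{cases}\sqrt{\ell\Delta_t\log|A|}+\max_{|w|=t+1}|\hat\mu(w)-\mu(w)+\beta(u,w)|&\text{if $\ell$ is short},\\ \min\{m,\sqrt{m\Delta_t}\}&\text{otherwise}.\end{cases}$$

To bound the maximum, write $\hat\mu(w)-\mu(w)=\sum_ix_i$, where $x_i$ is $\hat g_i(u,y_i,w)$ minus its true counterpart. By (6) for the open-loop word $w$, we have $\sum_ix_i^2\le10\Delta_t$ at every possible history. By the definition of $\beta$, $\mathbb E_{uw}\sum_ix_i=-\bar\beta(u,w)$.

Apply Lemma 1 to the policy that generates $(u,y)$ and then plays the word maximizing $|\sum_ix_i+\bar\beta(u,w)|$. Since (9) holds for every policy,

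$$\mathbb E\max_w|\hat\mu(w)-\mu(w)+\bar\beta(u,w)|\lesssim\sqrt{\ell\eta\cdot\ell\log|A|}.$$

Combining this with (8) and (9) yields

$$\mathbb E\max_a|\widetilde Q(u,y,a)-Q^*(u,y,a)|\lesssim\sum_{t\ge0}\gamma^t\big(e_\ell+m\mathbf 1[\ell>n_1]\big).\tag{10}$$

For the terms with $\ell>n_1$, put $x=n/H\ge6\log(2m)$. Since $n_1\ge n/3$,

$$m(1+x)\gamma^{n_1}\le(1+x)e^{-x/6}\lesssim x^{-1/2}\lesssim\varepsilon/H.\tag{11}$$

**Part (a).** At $s=0$, the right side of (10) is $2\varepsilon+mH\gamma^{n_1}$, which is $\lesssim\varepsilon$ by (11).

**Part (b).** Telescoping the Bellman equation writes the regret as

$$\sum_s\gamma^s\,\mathbb E\big[\max_aQ^*(u,y,a)-Q^*(u,y,a_s)\big].$$

For $\pi_{\rm on}$, each expectation is at most twice the left side of (10). Thus, by (11),

$$\mathrm{Reg}(\pi_{\rm on})\lesssim\sum_{\ell\ge1}\ell\gamma^{\ell-1}\big(e_\ell+m\mathbf 1[\ell>n_1]\big)\lesssim H\varepsilon+m\gamma^{n_1}(n_1H+H^2)\lesssim H\varepsilon.$$

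**Part (c).** Let $\widetilde J$ be objective (2) at the empty history, where $\ell=t+1$ and $\Delta_t=\ell\eta$. Let $\pi=\pi_{\rm root}$, and let $\pi'$ be its transfer from the empirical model to the true one. The proof of (a) shows $|J(\pi')-\widetilde J(\pi)|\lesssim\varepsilon$, and so $\mathrm{Reg}(\pi')\lesssim\varepsilon$. Since $\widetilde J(\pi')\le\widetilde J(\pi)$,

$$\mathrm{Reg}(\pi)\le\mathrm{Reg}(\pi')+[J(\pi')-\widetilde J(\pi')]-[J(\pi)-\widetilde J(\pi)].\tag{12}$$

Run the filters alongside $\pi$ too, ignoring their outputs. In either model, the two policies can be coupled to agree until a filter leaves copy mode. At depth $t$, the contributions to the two brackets from outside $F_t$ therefore cancel. By (6) and (7), $F_t$ has probability $\lesssim\sqrt{m\Delta_t}$ under both policies in both models.

Cauchy–Schwarz gives

$$|\mathbb E_Pf-\mathbb E_{P'}f|\le h(P,P')\sqrt{2\mathbb E_Pf^2+2\mathbb E_{P'}f^2}.$$

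With $f=R_t\mathbf 1_{F_t}$, the remaining reward terms are $\lesssim m\Delta_t^{1/2}(m\Delta_t)^{1/4}$.

For short $\ell$ we have $|\bar\beta|=|\hat\mu-\mu|\lesssim\sqrt{m\Delta_t}$. The remaining $\beta$ terms are thus $\lesssim e_\ell+m\Delta_t$. If $H\rho\le m^{-5}$, then

$$m^{5/4}\Delta_t^{3/4}+m\Delta_t\lesssim(1+\ell/H)\sqrt{H\rho}\lesssim e_\ell.$$

Summing with weights $\gamma^t$ shows that (12) is $\lesssim\varepsilon$.

**Part (d).** By (6), the error at depth $t$ is at most $m\sqrt{10(t+1)\eta}$ for every policy. The discounted sum is $\lesssim mH^{3/2}\sqrt\rho$. ∎

### C. Proof of Theorem 3

**The models.** Let $U=\lfloor S/34\rfloor$, and let $B$ be the largest even integer less than $O$. With $d=SO$, we have $d/136\le UB\le d$. Let $L\ge1$ be the least integer with $B^L\ge U$. Since $B^2\ge O$, we have $L\le2H+1$.

The observations are a blank and $B$ symbols. A symbol is read either as a base-$B$ digit or as a pair $(j,e)\in\{1,\dots,B/2\}\times\{\pm1\}$.

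Let $k=\min\{m,\lfloor\log_2|A|\rfloor\}$. Each action encodes $k$ signs, with every pattern occurring, and factor $i$ reads sign number $i\bmod k$. Fix an action $a^\circ$.

The parameters are signs $\theta_{i,z,j}$, a bias $\alpha\in[0,1]$, and probabilities $\lambda_1,\lambda_2$. Each factor stores the parity of time and passes through the following phases, starting in the first.

1. *Waiting.* At even times, $a^\circ$ wakes the factor with probability $\lambda_1$, and any other action sends it to an absorbing zero state. At odd times it keeps waiting.
2. *Waking.* The factor enters a uniform state $(\sigma,z)\in\{\pm1\}\times\{0,\dots,U-1\}$. This state emits $(j,e)$ with probability $(1+\alpha\sigma e\theta_{i,z,j})/B$. We call $(z,j)$ the factor's *cell*.
3. *Reporting.* For $l=1,\dots,L$, it stores $(\sigma,\lfloor z/B^{l-1}\rfloor)$ and emits the last digit of the stored number.
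4. *Holding.* It stores $\sigma$. At each even time it moves to the next phase with probability $\lambda_2$.
5. *Ready.* It emits a fixed symbol. If the sign it reads from the current action equals $\sigma$, it moves to an absorbing state that pays $1$ per step. Otherwise it moves to the zero state.

All other observations are blank and all other rewards are zero. The construction uses at most $2(3+2U+8U+4)\le34U$ states, and we pad with zero states.

We use $(\lambda_1,\lambda_2)=(1,1/H)$ or $(1/H,1)$. Call a policy *regular* if it plays $a^\circ$ at all even times. Under regular policies, the observations do not depend on the remaining actions. Factor $i$ is then ready at time $\tau_i=\tau_0+2s$ with probability $\gamma^s/H$, for $s\ge0$ and a fixed odd $\tau_0\le L+4$.

Group the factors by ready time and sign number. Write $\tau_G$ for the time of group $G$, and $s_G$ for the sign played to it. For regular policies,

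$$J(\pi)=\frac H2\sum_G\gamma^{\tau_G+1}\,\mathbb E\sum_{i\in G}(1+s_G\sigma_i).\tag{13}$$

At least $kH$ groups have $s\le H$. Since $\gamma^H\ge1/4$, each of them has $\gamma^{\tau_G+1}\gtrsim1$ and a binomial size with mean $\lambda\ge m/(8kH)$. Hölder's inequality gives $\mathbb E\sqrt{|G|}\ge\lambda/\sqrt{1+\lambda}$. Hence

$$\sum_G\gamma^{\tau_G+1}\,\mathbb E\sqrt{|G|}\gtrsim\min\{m,\sqrt{mkH}\}\gtrsim\sqrt{m\kappa}.\tag{14}$$

We also use the moment bound $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, which again follows from Hölder's inequality.

**Part (a).** Take $\alpha=0$, $(\lambda_1,\lambda_2)=(1,1/H)$ and $a=a^\circ$. In (5) we have $\Gamma=0$, and $W_i-1$ has mean zero and is independent of $\tau_i$. For regular $\pi$, this gives

$$\widehat Q_\pi-Q_\pi=\frac H2\sum_G\gamma^{\tau_G+1}\,\mathbb E_\pi\Big[s_G\sum_{i\in G}\xi_i\Big],$$

where $\xi_i=UB\,[\hat q_i(o_{i,1},(+,z_i))-\hat q_i(o_{i,1},(-,z_i))]$. For fixed training sets, a policy tree can play $s_G=\operatorname{sign}\sum_{i\in G}\xi_i$.

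Now condition on the observations and average over the training sets. The sum $\sum_{i\in G}\xi_i$ is $UB/n$ times a sum $X$ of $n|G|$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/(UB)$. For nonempty $G$, we have $\mathbb EX^2=n|G|/(UB)\ge1$, and so $\mathbb EX^4\le4(\mathbb EX^2)^2$. Therefore

$$\mathbb E\Big|\sum_{i\in G}\xi_i\Big|\ge\tfrac12\sqrt{|G|UB/n}.$$

By (14), the expected error is $\gtrsim H\sqrt{m\kappa d/n}$, as claimed.

**Part (b).** Take $(\lambda_1,\lambda_2)=(1/H,1)$ and $\alpha^2=UBH/(16n)$, and draw $\theta$ uniformly. Let $\bar\theta$ be its posterior mean given the training sets.

Only samples of the even waiting state under $a^\circ$ that land in cell $(z,j)$ carry information about $\theta_{i,z,j}$. Their number is independent of $\theta$ and has mean $2n/(HUB)$. Each reveals a sign with mean $\alpha\theta_{i,z,j}$, whose divergence from a fair sign is at most $\alpha^2$. The mutual information is thus at most $1/8$, and Pinsker's inequality gives

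$$\mathbb E\bar\theta_{i,z,j}^{\,2}\le1/4.\tag{15}$$

We may assume the learned policy is regular. Otherwise, play $a^\circ$ at even times and show the original policy blanks for the factors it would have sent to zero. This loses no reward in any of the models.

Under a regular policy, the observations are independent of $\theta$ and of the training sets. The signs $e_i$ are uniform and independent of each other, the cells and the groups. Given $\theta$ and the observations, $\sigma_i$ has mean $\alpha e_i\theta_{i,z_i,j_i}$.

Condition on the groups. By the moment bound, a policy that knows $\theta$ achieves

$$\mathbb E\Big[s_G\sum_{i\in G}\sigma_i\Big]=\alpha\,\mathbb E\Big|\sum_{i\in G}e_i\Big|\ge\alpha\sqrt{|G|/3}.$$

By (15), the learned policy achieves at most

$$\alpha\,\mathbb E\Big|\sum_{i\in G}e_i\bar\theta_{i,z_i,j_i}\Big|\le\alpha\sqrt{|G|/4}.$$

By (13) and (14), the regret averaged over $\theta$ is $\gtrsim\alpha H\sqrt{m\kappa}\gtrsim H^{3/2}\sqrt{\kappa D/n}$.

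**Part (c).** Modify the models of (b) so that $\sigma=+1$ always and each factor's reward is $\mathbf 1[a_t=a^\circ]$. Take $\alpha^2=\min\{1/m,\,UBH/(16n)\}$, so that (15) still holds.

Draw $\theta'$ from the posterior, independently of $\theta$ given the data. By symmetry and the triangle inequality, every estimator has average error at least

$$\tfrac12\,\mathbb E\sup_\pi|Q^\theta_\pi(b,a^\circ)-Q^{\theta'}_\pi(b,a^\circ)|.$$

By (15), $\theta$ and $\theta'$ differ in each coordinate with probability at least $3/8$.

Play $a^\circ$ before time $T=\lceil2H\rceil+L+1$, and note that $\gamma^T\gtrsim1$. Each factor finishes reporting by time $T$ with probability at least $1/2$. Let $N$ count the finished factors in whose cell $\theta$ and $\theta'$ differ, so $\mathbb EN\ge3m/16$. Let $Y$ be the sum of $e_i\theta_{i,z_i,j_i}$ over these factors. Given $N$, it is a sum of independent signs, with mean $\alpha$ under $\theta$ and mean $-\alpha$ under $\theta'$.

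For $N\ge1$, put $\varphi=N^{-1/2}$. Then

$$\mathbb E_\theta[\sin(\varphi Y)\mid N]=\operatorname{Im}(\cos\varphi+\mathrm i\alpha\sin\varphi)^N.$$

The modulus of this power is at least $(1-1/(2N))^N\ge1/2$. Since $\alpha\sqrt N\le1$, its argument $N\arctan(\alpha\tan\varphi)$ lies between $\frac\pi4\alpha\sqrt N$ and $\tan1<\frac\pi2$. The expectation is therefore at least $\alpha\sqrt N/4\ge\alpha N/(4\sqrt m)$.

From time $T$, play $a^\circ$ forever with probability $(1+\sin(\varphi Y))/2$, and otherwise never play it again. Use probability $1/2$ if $N=0$. Averaged over $\theta$ and $\theta'$, the two values of this policy differ by at least

$$mH\gamma^T\frac{\alpha\,\mathbb EN}{4\sqrt m}\gtrsim mH\min\{1,\sqrt{HD/n}\}.\qquad∎$$

### D. Supplemental Proof

We prove Lemma 2. Given the first $k$ terms, $\sqrt{Z_{k+1}}$ has mean $\sqrt{Z_k}(1-\eta_k/2)$. Also, $Z_k$ is a supermartingale. So for every stopping time $\tau\le N$,

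$$\mathbb E(1-\sqrt{Z_\tau})^2\le h_\tau^2:=2-2\mathbb E\sqrt{Z_\tau}=\mathbb E\sum_{k<\tau}\sqrt{Z_k}\,\eta_k.$$

Taking $\tau=N$ gives part 1.

For the rest, let $\tau$ be the first $k$ with $Z_k\ge4$, or $N$ if there is none. Then $h_\tau^2\le2\sum_k\mathbb E\eta_k$, and

$$h^2-h_\tau^2\le2\,\mathbb E\big[\sqrt{Z_\tau}\,\mathbf 1[Z_\tau\ge4]\big]\le4\,\mathbb E(1-\sqrt{Z_\tau})^2\le4h_\tau^2.$$

This gives part 2.

Since $\eta_k\le2$, we have $\eta_k\le2\sqrt{Z_k}\,\eta_k+8(1-\sqrt{Z_k})^2$. Taking expectations gives $\mathbb E\eta_k\le8h_{k+1}^2\le8h^2$, which is part 3.

For part 4, put $Z^*=\max_kZ_k$. Then

$$1-Z_N/Z^*\le(1-Z_N)_++(1-1/Z^*)\le2|1-\sqrt{Z_N}|+2\min\{1,\sqrt{Z^*}-1\}.$$

The first term on the right has $L^2$ norm at most $2h$. Let $X_k$ be the martingale part of the supermartingale $\sqrt{Z_{k\wedge\tau}}-1$. It dominates that supermartingale, so $\max_kX_k\ge\min\{1,\sqrt{Z^*}-1\}$. Summing conditional variances gives

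$$\mathbb EX_N^2\le\mathbb E\sum_{k<\tau}Z_k\eta_k\le2h^2.$$

By Doob's inequality, the second term has norm at most $4\sqrt2\,h$. The total is at most $8h$. ∎
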